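# Rapid Mixing of the Gibbs Sampler for Bayesian Image Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler was introduced to restore noisy images under Markov Random Field (MRF) priors. Polynomial bounds on its running time for this task have required a weak prior, a strong signal, or an assumption of spatial mixing. For worst-case observations it is exponentially slow. We show that a typical observation removes the difficulty. Consider any attractive pairwise prior on a two-dimensional image with bounded, finite-range interactions, observed through pixelwise noise of any fixed strength. With high probability over the observation, the Gibbs sampler for the posterior on $n$ pixels mixes from every initial state in $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$ sweeps. The prior may be inhomogeneous, critical or at low temperature, and the model may be slightly misspecified. The exponent is optimal up to the factor $\sqrt{\log\log n}$. We also give a data-dependent block sampler with running time $n\,\mathrm{polylog}\,n$. Both results follow from a proof that correlations in the posterior decay exponentially, even when those in the prior do not decay at all.

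## 1 Introduction

In Bayesian image restoration, an unknown image is given an MRF prior that favors similar values at nearby pixels, and a noisy copy of it is observed. Estimates and their uncertainty are then read from the posterior. Geman and Geman [1] proposed the Gibbs sampler for this problem, and it has since become a basic tool of machine learning and statistics. They proved that it converges, but their argument gives a time exponential in the number of pixels.

Whether it converges quickly on its original problem has remained open, even for the Ising prior. The posterior mode can be found by a minimum cut [2], but sampling is harder. The observation acts as an external field of both signs, so the Jerrum–Sinclair algorithm [3] does not apply. On general graphs, such fields make approximate counting #BIS-hard [4]. On the grid, there are observations for which the posterior has a phase transition [5]. Known polynomial bounds need weak coupling, strong data, or a spatial mixing hypothesis [6, 7]. For monotone priors it is also known that uniqueness of the Gibbs measure survives conditioning [8], but this gives nothing when the prior has several phases.

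The closest results concern the random-field Ising model, whose fields are independent and identically distributed. Efficient algorithms exist when the fields are large [9]. On $\mathbb Z^2$ with Gaussian fields, Ding and Xia [10] and Aizenman, Harel and Peled [11] proved exponential decay of correlations at all temperatures. From such decay, El Alaoui, Eldan, Gheissari and Piana [12] obtained a weak Poincaré inequality and a polynomial-time sampler. Their bound from arbitrary initial states needs a stronger mixing assumption. These results do not cover posteriors, whose fields inherit the long-range dependence of the unknown image and are often discrete.

We settle the question for attractive priors in two dimensions, when the data follow the model exactly or approximately. There are three steps. First, we represent the influence of a boundary condition by a random subgraph on which two independent posterior samples disagree. This uses the cluster swapping of [13, 14, 11]. Second, we compare the size of this subgraph in a box with the cost of cutting it, following the surface tension method of [15, 11]. The new point is that the data supply an unbiased estimator of the total intensity in the box. As a result, the expected size of the subgraph is at most linear in the side of the box, and so thin a subgraph rarely crosses it. Third, we enclose the rare regions with misleading data in small blocks, and apply a recursion for monotone chains in the style of [16, 17].

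In summary, we prove exponential decay of correlations (Theorem 1), mixing of the Gibbs sampler in $n^{o(1)}$ sweeps (Theorem 2), and sampling in near-linear time (Theorem 3). None of these restricts the temperature or the noise level. To our knowledge, they are new even for the nearest-neighbor Ising prior with Gaussian or bit-flip noise.

## 2 Preliminaries

### 2.1 Attractive priors and noisy observations

Let $\Lambda\subset\mathbb Z^2$ be any set of $n$ pixels, with labels in $\{0,\dots,q-1\}$. All distances are in the maximum norm, and $B_r(z)=\{w\in\Lambda:\|w-z\|\le r\}$ for $z\in\mathbb Z^2$. Two distinct pixels form an edge if their distance is at most $R$. We write $\Delta=(2R+1)^2$. The prior is

$$\mu(x)\propto\prod_{v}\psi_v(x_v)\prod_{uv}e^{\theta_{uv}(x_u,x_v)},\qquad |\theta_{uv}|\le K,$$

where the functions $\psi_v>0$ are arbitrary. We assume that it is *attractive*:

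$$\theta_{uv}(a,b)+\theta_{uv}(a',b')\ge\theta_{uv}(a,b')+\theta_{uv}(a',b)\qquad\text{for }a\ge a',\ b\ge b'.$$

This includes ferromagnetic Ising priors with arbitrary fields. It also includes $\theta_{uv}(a,b)=-\beta_{uv}V(a-b)$ with $\beta_{uv}\ge0$ and $V$ convex, such as the anisotropic total variation, quadratic and Huber priors.

Given $X\sim\mu$, the observations $Y_v$ are independent with densities $W_v(\cdot\mid X_v)$. We assume that each carries some signal. Precisely, there are functions $\phi_v$ such that $g_v(a)=\mathbb E[\phi_v(Y_v)\mid X_v=a]$ satisfies

$$g_v(a+1)-g_v(a)\ge1,\qquad \mathbb E\big[e^{s(\phi_v(Y_v)-g_v(a))}\mid X_v=a\big]\le e^{\kappa^2s^2/2}\quad(s\in\mathbb R).\tag{1}$$

The noise level $\kappa$ may be any constant. Condition (1) holds for additive Gaussian noise of any variance. It holds when each pixel is erased, or replaced by an independent label, with any fixed probability below one. For binary images it holds for every fixed channel with $W(\cdot\mid0)\ne W(\cdot\mid1)$, by taking $\phi$ to be a multiple of an indicator.

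Let $P_0$ be the joint law of $(X,Y)$ under this model. We allow the data to come from another law $P$. The model is *$\delta$-accurate* if $dP/dP_0=e^{H}$ for a function $H$ that changes by at most $\delta$ when one pair $(x_v,y_v)$ is altered. This permits a small constant error in the temperature, or weak extra interactions of either sign. Below, $\mathbb E$ and $\mathbb E_0$ denote expectations under $P$ and $P_0$. Unless stated otherwise, constants depend only on $q,R,K,\kappa$.

### 2.2 The posterior and the Gibbs sampler

The posterior $\mu_y$ is obtained by replacing $\psi_v(a)$ with $\psi_v(a)W_v(y_v\mid a)$. Its support $\Omega_y$ is a product of totally ordered sets. For $D\subseteq\Lambda$, let $\partial D$ be the set of pixels outside $D$ with a neighbor in $D$. For any labeling $\tau$ of $\Lambda\setminus D$, let $\mu_{y,D}^\tau$ be the posterior on $D$ with boundary condition $\tau$. We write $\tau=+$ and $\tau=-$ for the constant labelings $q-1$ and $0$, and $\nu(f)$ for the mean of $f$ under $\nu$. By the FKG and Holley inequalities [18], each $\mu_{y,D}^\tau$ is positively associated and is stochastically increasing in $\tau$.

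The Gibbs sampler repeatedly resamples one pixel from its conditional law given the others. In the *random scan*, each pixel is updated at the times of a rate-one Poisson clock, and a sweep is one unit of time. In the *systematic scan*, a sweep updates all pixels in a fixed order.

We use the censoring inequality of Peres and Winkler [19], which applies because the conditional laws are monotone. Start from the largest state of $\Omega_y$ and apply a fixed sequence of updates. Then deleting some of the updates makes the final law stochastically larger. From the smallest state, it makes the final law stochastically smaller.

## 3 Decay of correlations in the posterior

### 3.1 A subgraph of disagreements

Fix $y$, a set $D$, and boundary conditions $\tau\ge\tau'$. Draw $x\sim\mu_{y,D}^{\tau}$ and $x'\sim\mu_{y,D}^{\tau'}$ independently, and extend them by $\tau$ and $\tau'$. Give each edge an independent exponential variable $\zeta_{uv}$ of mean one, and put

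$$J_{uv}=\theta_{uv}(x_u,x_v)+\theta_{uv}(x'_u,x'_v)-\theta_{uv}(x_u,x'_v)-\theta_{uv}(x'_u,x_v).$$

The edge $uv$ is *open* if

$$x_u>x'_u,\qquad x_v>x'_v,\qquad \zeta_{uv}<J_{uv}.$$

In particular, an edge with $\zeta_{uv}\ge4K$ is never open. We write $U\leftrightarrow\partial D$ if an open path joins $U$ to $\partial D$. Let $Q_D^{\tau,\tau'}$ be the law of $(x,x',\zeta)$, and let $Q_D=Q_D^{+,-}$. These laws depend on $y$ only through $y_D$.

When $x_u>x'_u$ and $x_v>x'_v$, the quantity $J_{uv}$ is a sum of nonnegative mixed differences of $\theta_{uv}$ over a rectangle of labels. Hence the set of open edges is increasing in $(x,-x',-\zeta)$. This has two consequences.

* **Association.** Decreasing events of the open subgraph are positively correlated.
* **Domination.** Let $D'\subseteq D$, and let $\mathcal E$ be an increasing event of the open edges meeting $D'$. Under $Q_D^{\tau,\tau'}$, condition on $x,x'$ outside $D'$ and on $\zeta$ for edges not meeting $D'$. The conditional probability of $\mathcal E$ is at most $Q_{D'}(\mathcal E)$.

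### 3.2 Exponential decay at every temperature

**Theorem 1.** *There are constants $\delta_0,c,C>0$ such that, if the model is $\delta_0$-accurate, then for all $v\in\Lambda$ and $\ell\ge1$,*

$$\mathbb E\,\max_{\tau,\tau'}\Big\|\mu^{\tau}_{Y,B_\ell(v)}(x_v\in\cdot)-\mu^{\tau'}_{Y,B_\ell(v)}(x_v\in\cdot)\Big\|_{\rm TV}\le Ce^{-c\ell}.$$

Thus a window of radius $O(\log(1/\varepsilon))$ determines the posterior marginal of a pixel up to expected error $\varepsilon$.

The proof is in Appendix A, and its idea is as follows. Let $M$ be the expected number of pixels in a box of radius $r$ that are joined to the boundary of a larger box. Let $e^{-T}$ be the probability that no open path crosses the annulus between them. Tilting the posterior by a field of strength $s$ and using (1) gives

$$s\,\mathbb E_0M\le2\,\mathbb E_0T+O(s^2r^2).$$

In turn, $T$ is at most $O(1/r)$ times the corresponding count in the annulus. Taking $s$ to be a large multiple of $1/r$ gives a contracting recursion over scales, and so $\mathbb E_0M=O(r)$. A crossing must then pass through many layers containing only a bounded number of connected pixels. Each such layer stops it with constant probability.

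## 4 Sampling the posterior via MCMC

### 4.1 Mixing of the Gibbs sampler

**Theorem 2.** *Suppose that the model is $\delta_0$-accurate, and fix $b>0$. There are $C,n_0$, depending also on $b$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-b}$ over $Y$. For every initial state in $\Omega_Y$ and every $\varepsilon\in(0,1)$, the Gibbs sampler is within total variation distance $\varepsilon$ of $\mu_Y$ after*

$$\exp\big(C\sqrt{\log n\,\log\log n}\big)\,\lceil\log(1/\varepsilon)\rceil$$

*sweeps. This holds for the random scan and for every systematic scan.*

The proof is in Appendix B. It shows that the chains started from the largest and smallest states coalesce. Therefore monotone coupling from the past [20] returns an exact posterior sample after an expected $n^{1+o(1)}$ updates, for the same observations.

The exponent in Theorem 2 cannot be replaced by $o(\sqrt{\log n})$. To see this, let the prior consist of independent zero-field Ising models at a fixed low temperature, on squares of side $a=\lfloor\sqrt{(\log_2n)/2}\rfloor$. Erase each pixel with probability $1/2$. Each of the $n/a^2$ squares is fully erased with probability at least $n^{-1/2}$, so with high probability one of them is. On that square the posterior equals the prior, and the random scan needs $e^{\Omega(a)}$ sweeps [21].

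### 4.2 Block updates for near-linear time

The slow regions are rare and can be located from the data. Algorithm 1 resamples them by dynamic programming. Its input $r$ is the constant chosen in Appendix A. Two cells of a square tiling are adjacent if they share a side or a corner.

> **Algorithm 1: Posterior sampling with data-dependent blocks**
>
> 1. **Input:** observation $y$, accuracy $\varepsilon$, scale $r$. Set $\ell=\lceil6r\log_2\log n\rceil$.
> 2. For each pixel $w$, compute $d(w)=\mu^+_{y,B_\ell(w)}(x_w)-\mu^-_{y,B_\ell(w)}(x_w)$.
> 3. Tile $\mathbb Z^2$ by $\ell\times\ell$ cells. Call a cell *bad* if it contains a pixel with $d(w)>2^{-\ell/(2r)}$.
> 4. For each pixel $v$, add its cell to the bad cells, and let $\mathcal K(v)$ be the resulting component of that cell. Let $D(v)$ be the set of pixels in cells within two steps of $\mathcal K(v)$.
> 5. Let $x$ be the largest state of $\Omega_y$. Perform $\lceil\log_2(qn/\varepsilon)\rceil$ rounds. In each round, for every $v$ in turn, resample $x_{D(v)}$ from $\mu^x_{y,D(v)}$.
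> 6. **Output:** $x$.

**Theorem 3.** *Under the assumptions of Theorem 2, with probability at least $1-n^{-b}$ over $Y$, the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\mu_Y$. Its expected number of arithmetic operations is $n(\log n)^{O(1)}\log(2/\varepsilon)$.*

The expectation includes the randomness of $Y$. The proof is in Appendix C.

## 5 Conclusion

For attractive priors on two-dimensional images, any fixed amount of signal per pixel makes the posterior easy to sample, however slowly the prior mixes. Our constants are very large, and we have not optimized them. The proof does not cover blur, Potts priors with three or more labels, or data far from the model. It also uses the dimension in an essential way, since the term $s^2r^2$ must stay bounded when $s$ is of order $1/r$. We leave the three-dimensional case open.

## Appendix A. Proof of Theorem 1

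We use three lemmas, proved at the end of this appendix. The first is the cluster-swapping identity of [13, 14, 11], in the form that we need.

**Lemma 1.** *Let $\tau\ge\tau'$ and $U\subseteq D$. For every function $f$ of the labels on $U$,*

$$Q_D^{\tau,\tau'}\big(f(x_U)\,\mathbf 1\{U\not\leftrightarrow\partial D\}\big)=Q_D^{\tau,\tau'}\big(f(x'_U)\,\mathbf 1\{U\not\leftrightarrow\partial D\}\big).$$

Taking $U=\{v\}$ gives, for every function $g$,

$$\mu^\tau_{y,D}(g(x_v))-\mu^{\tau'}_{y,D}(g(x_v))=Q_D^{\tau,\tau'}\big((g(x_v)-g(x'_v))\,\mathbf 1\{v\leftrightarrow\partial D\}\big).\tag{2}$$

Note that $x_v>x'_v$ whenever $v\leftrightarrow\partial D$.

With $B=B_{8r}(z)$, define the following functions of $Y_B$:

$$M_r(z)=\sum_{w\in B_r(z)}Q_B(w\leftrightarrow\partial B),\qquad \pi_r(z)=Q_B\big(B_{r/2}(z)\leftrightarrow\partial B\big).$$

**Lemma 2.** *There is a constant $N_*$ such that, for all $r=4^jR$ with $j\ge0$ and all $z$,*

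$$\mathbb E_0\big[M_r(z)\mid X\text{ outside }B_{8r}(z)\big]\le N_*r.$$

**Lemma 3.** *For every $\gamma>0$ there are an integer $r\ge4R$ and $\delta_0>0$, depending only on $\gamma,q,R,K,\kappa$, such that every $\delta_0$-accurate model satisfies*

$$\mathbb E\big[\pi_r(z)\mid (X,Y)\text{ outside }B_{8r}(z)\big]\le\gamma\qquad\text{for all }z.$$

Fix $\gamma=16^{-1225}$, and take $r,\delta_0$ from Lemma 3. Let $p_\ell(v)=Q_{B_\ell(v)}(v\leftrightarrow\partial B_\ell(v))$. We claim that

$$\mathbb E\big[p_\ell(v)\mid(X,Y)\text{ outside }B_\ell(v)\big]\le2^{10-\ell/r}.\tag{3}$$

Put $m=\lfloor\ell/r\rfloor-9$. We may assume $m\ge0$, since otherwise the claim is trivial.

Suppose that an open path joins $v$ to $\partial B_\ell(v)$. Round each of its pixels to the nearest point of $r\mathbb Z^2$, breaking ties upward, and erase loops. This gives a self-avoiding path in $r\mathbb Z^2$ with eight possible steps. Let $z_0,\dots,z_m$ be its first $m+1$ points, for which there are at most $8^m$ choices. For each $i$ we have $B_{8r}(z_i)\subseteq B_\ell(v)$ and $B_{r/2}(z_i)\leftrightarrow\partial B_{8r}(z_i)$.

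For each choice of these points, greedily select a subset $I$ of at least $(m+1)/35^2$ points at mutual distance at least $18r$. The boxes $B_{8r}(z)$, $z\in I$, are disjoint, and no edge meets two of them. By domination, all of them are crossed with probability at most $\prod_{z\in I}\pi_r(z)$. Applying Lemma 3 to one box at a time bounds the conditional expectation of this product by $\gamma^{|I|}\le16^{-m}$. Summing over the choices gives $2^{-m}$, which proves (3).

Finally, Lemma 1 and domination show that, for every $\tau$, the marginals at $v$ under boundary conditions $+$ and $\tau$ are within total variation distance $p_\ell(v)$. The maximum in Theorem 1 is therefore at most $2p_\ell(v)$, and the theorem follows from (3). ∎

### A.1 Proof of Lemma 1

Consider only edges meeting $D$. Call $uv$ a *bond* if $(x_u-x'_u)(x_v-x'_v)>0$ and $\zeta_{uv}<J_{uv}$. We examine the joint weight of $x$, $x'$ and the set of bonds.

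The weight at a pixel $v$ depends only on the unordered pair $\{x_v,x'_v\}$. Given these pairs, the factor $\exp(\theta_{uv}(x_u,x_v)+\theta_{uv}(x'_u,x'_v))$ has two possible values, $\alpha\ge\alpha'$. It equals $\alpha$ when the differences at $u$ and $v$ have the same sign, and $\alpha'$ when they have opposite signs. If either difference is zero, then $\alpha=\alpha'$.

When the signs agree, $e^{-J_{uv}}=\alpha'/\alpha$. Hence a non-bond always has weight $\alpha'$, while a bond has weight $\alpha-\alpha'$ and requires equal signs. It follows that exchanging $x$ and $x'$ on a bond component contained in $D$ preserves the weight.

Since $\tau\ge\tau'$, every bond in a component that meets $\partial D$ is open. Thus $U\not\leftrightarrow\partial D$ holds exactly when all bond components meeting $U$ lie in $D$. On this event, exchange $x$ and $x'$ on those components. This is a weight-preserving involution that exchanges $x_U$ and $x'_U$. ∎

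### A.2 Proof of Lemma 2

Define

$$N(r)=\frac1r\max_{z,\xi}\mathbb E_0\big[M_r(z)\mid X=\xi\text{ outside }B_{8r}(z)\big].$$

Clearly $N(R)\le9R$. We will show that, for $r=4^jR$,

$$N(4r)\le\tfrac12N(r)+36C_1\kappa^2,\qquad\text{where } C_1=41^2Re^{4K\Delta}/8.\tag{4}$$

The lemma then holds with $N_*=\max\{9R,72C_1\kappa^2\}$.

Put $\rho=4r$, $B=B_{8\rho}(z)$, $U=B_\rho(z)$ and $A=B\setminus U$. Write $\mathbb E_\xi$ for expectation under $P_0$ given $X=\xi$ outside $B$, and abbreviate $\nu^\tau=\mu^\tau_{Y,B}$. No edge joins $U$ to $\partial B$, so the event $U\leftrightarrow\partial B$ depends only on edges meeting $A$. Define

$$T=-\log Q_A(U\not\leftrightarrow\partial B).$$

**Step 1: the cost of a cut.** Divide the ring $\{w:3\rho<\|w-z\|\le5\rho\}$ into $8r/R$ concentric layers of thickness $R$. Every path from $U$ to $\partial B$ meets every layer $L$. By association,

$$e^{-T}\ge\prod_{w\in L\cap\Lambda}\big(1-Q_A(w\leftrightarrow\partial A)\big).$$

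Each factor is at least $e^{-4K\Delta}$, because with at least this probability all edges at $w$ have $\zeta\ge4K$. Using $-\log(1-p)\le p/(1-p)$ and averaging over the layers, we get

$$T\le\frac{Re^{4K\Delta}}{8r}\sum_{w\in\text{ring}\,\cap\,\Lambda}Q_A(w\leftrightarrow\partial A).$$

The pixels of the ring are covered by at most $41^2$ boxes $B_r(z')$ with centers in the ring. Each satisfies $B_{8r}(z')\subseteq A$. By domination, the last sum is at most $\sum_{z'}M_r(z')$. The tower property now gives

$$\mathbb E_\xi T\le C_1N(r).\tag{5}$$

**Step 2: changing the boundary condition.** Let $\tau\ge\tau'$, and let $f\ge0$ depend on the labels in $U$. Under $Q_B^{\tau,\tau'}$ and given $x_U,x'_U$, the event $U\not\leftrightarrow\partial B$ has probability at least $e^{-T}$, by domination. By Lemma 1,

$$\nu^{\tau'}(f)\ge Q_B^{\tau,\tau'}\big(f(x_U)\mathbf 1\{U\not\leftrightarrow\partial B\}\big)\ge e^{-T}\nu^\tau(f).$$

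Exchanging the roles of $x$ and $x'$ gives $\nu^\tau(f)\ge e^{-T}\nu^{\tau'}(f)$ as well.

Let $S(x)=\sum_{v\in U}g_v(x_v)$ and $s>0$. Then

$$\begin{aligned}sM_\rho(z)&\overset{(a)}\le s\,\nu^+(S)-s\,\nu^-(S)\\&\overset{(b)}\le\log\nu^+(e^{sS})+\log\nu^-(e^{-sS})\\&\overset{(c)}\le2T+\log\nu^\xi(e^{sS})+\log\nu^\xi(e^{-sS}).\end{aligned}\tag{6}$$

Here (a) follows from (2) and the first part of (1), and (b) is Jensen's inequality. For (c), apply the comparison just proved to the pairs $(+,\xi)$ and $(\xi,-)$.

**Step 3: using the observation.** Let $\Phi=\sum_{v\in U}\phi_v(Y_v)$. It depends only on $Y$, so replacing $S$ by $S-\Phi$ leaves the last line of (6) unchanged. Under $\mathbb E_\xi$, the measure $\nu^\xi$ is the conditional law of $X_B$ given $Y_B$. Hence, for either sign,

$$\mathbb E_\xi\log\nu^\xi\big(e^{\pm s(S-\Phi)}\big)\le\log\mathbb E_\xi\,e^{\pm s(S(X)-\Phi)}\le\tfrac12\kappa^2s^2|U|.$$

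The first inequality is Jensen's. The second follows by conditioning on $X$ and applying (1) to the independent observations.

Since $|U|\le9\rho^2$, combining this with (5) and (6) yields

$$s\,\mathbb E_\xi M_\rho(z)\le2C_1N(r)+9\kappa^2s^2\rho^2.$$

Choosing $s=4C_1/\rho$ proves (4). ∎

### A.3 Proof of Lemma 3

Let $r=4^jR$ with $j\ge1$. Put $B=B_{8r}(z)$, $k=r/(2R)$ and $V_i=B_{r-iR}(z)$, so that $V_k=B_{r/2}(z)$. Fix $y$ and work under $Q_B$.

For $1\le i\le k$, let $Z_i$ be the set of pixels in $V_{i-1}\setminus V_i$ that are joined to $\partial B$ by an open path avoiding $V_i$. Let $\mathcal F_i$ be generated by all of $x,x'$ and by the variables $\zeta_e$ for edges not meeting $V_i$. Then $Z_i$ is $\mathcal F_i$-measurable.

Let $G_i$ be the event that $\zeta_e\ge4K$ for every edge between $Z_i$ and $V_i$. These edges do not meet $V_{i+1}$, so $G_i\in\mathcal F_{i+1}$. Moreover,

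$$Q_B(G_i\mid\mathcal F_i)\ge e^{-4K\Delta|Z_i|}.$$

An open path from $\partial B$ can first enter $V_i$ only from $Z_i$. Therefore any one of the events $G_i$ rules out the crossing $V_k\leftrightarrow\partial B$.

Fix $m\ge1$, and call $i$ *thin* if $|Z_i|\le m$. Examine the thin indices in increasing order. The probability that there are at least $k/2$ of them and that no $G_i$ occurs is at most $(1-e^{-4K\Delta m})^{k/2}$.

If there are fewer than $k/2$ thin indices, then $\sum_i|Z_i|>km/2$. This sum has mean at most $M_r(z)$, so Markov's inequality bounds the probability of this case by $2M_r(z)/(km)$. Lemma 2 now gives

$$\mathbb E_0\big[\pi_r(z)\mid X\text{ outside }B\big]\le\frac{4RN_*}{m}+\big(1-e^{-4K\Delta m}\big)^{r/(4R)}.$$

Choose $m$, and then $r$, to make the right side at most $\gamma/2$. Under $P_0$, conditioning also on $Y$ outside $B$ changes nothing.

Finally, given $(X,Y)$ outside $B$, the conditional law under $P$ has density at most $e^{\delta_0|B|}$ with respect to that under $P_0$. It suffices to take $\delta_0=(\log2)/(16r+1)^2$. ∎

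## Appendix B. Proof of Theorem 2

We use the blocks $D(v)$ of Algorithm 1, here only for the analysis. The next two lemmas say that these blocks screen their centers and mix quickly.

**Lemma 4.** *For large $n$, every $v$ and every integer $k\ge0$,*

$$P\big(|\mathcal K(v)|>k\big)\le2^{-k\ell/(72r)}.\tag{7}$$

*For large $n$, with probability at least $1-n^{-b}$, every $v$ satisfies*

$$|D(v)|\le C_b\log n\log\log n,\qquad q\,|\partial D(v)|\;Q_{D(v)}\big(v\leftrightarrow\partial D(v)\big)\le\tfrac12.\tag{8}$$

**Lemma 5.** *Fix any $y$, nonempty $D$ and $\tau$. From every state in the support, the random scan on $D$ is within total variation distance $\eta\in(0,1)$ of $\mu^\tau_{y,D}$ after time $e^{C\sqrt{|D|}}\log(e/\eta)$. One can also sample exactly from $\mu^\tau_{y,D}$, or compute its marginals, in $e^{C\sqrt{|D|}}$ operations.*

Fix $y$ satisfying (8). Run the random scan from the largest and smallest states. Use common clocks, and update by applying inverse distribution functions to common uniform variables. The resulting chains $x_t^+\ge x_t^-$ enclose the chain from every other initial state. Let

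$$h(t)=\max_v\mathbf E\big[x_t^+(v)-x_t^-(v)\big],$$

where $\mathbf E$ averages over the updates. Any two initial states have coalesced by time $t$, except with probability at most $nh(t)$.

Set $\eta=1/(64qn)$. By Lemma 5, all blocks mix to accuracy $\eta$ within a common time $t_0=\exp(O(\sqrt{\log n\log\log n}))$, which we take to be at least one.

Fix $v$, write $D=D(v)$, and delete all updates outside $D$ during $(t,t+t_0]$. The censoring inequality, applied conditionally on the clocks, gives

$$\mathbf E\big[x^+_{t+t_0}(v)-x^-_{t+t_0}(v)\big]\le\mathbf E\big[\mu_{y,D}^{x_t^+}(x_v)-\mu_{y,D}^{x_t^-}(x_v)\big]+2q\eta.$$

The difference on the right is zero unless $x_t^+$ and $x_t^-$ differ on $\partial D$, which has probability at most $|\partial D|h(t)$. By (2) and domination, it never exceeds $qQ_D(v\leftrightarrow\partial D)$. Thus (8) implies

$$h(t+t_0)\le\tfrac12h(t)+2q\eta.\tag{9}$$

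Since $h(0)\le q$, we obtain $nh(t_*)\le1/8$ at time $t_*=\lceil\log_2(16qn)\rceil t_0$.

Next consider a systematic scan. Give each update of the random scan in $[0,t_*]$ a *depth*, equal to one plus the largest depth of an earlier update at the same or a neighboring pixel. If there is no such update, the depth is one. Let $m=\lceil e^2\Delta t_*\rceil$. Counting chains of updates shows that some depth reaches $m$ with probability at most

$$n(\Delta t_*)^m/m!\le ne^{-m}\le\tfrac12.$$

Updates at distinct non-neighboring pixels commute. We may therefore sort the updates by depth, and those of equal depth by the scan order, without changing the final law. If all depths are below $m$, the sorted sequence is a subsequence of $m$ systematic sweeps.

By censoring, the expected gap at $v$ after these $m$ sweeps is at most the conditional expected gap of the random scan, for every such outcome of the clocks. These outcomes have probability at least $1/2$, so the gap is at most $2h(t_*)\le1/(4n)$.

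For either scan, all initial states thus coalesce with probability at least $3/4$ within $O(t_*)$ sweeps. Repeating this $\lceil\log(1/\varepsilon)\rceil$ times proves Theorem 2. ∎

### B.1 Proof of Lemma 4

By (2), we have $p_\ell(w)\le d(w)\le qp_\ell(w)$. Whether a cell is bad depends only on $Y$ in the $3\times3$ group of cells around it. Condition on $(X,Y)$ outside that group. By (3) and Markov's inequality, the cell is bad with probability at most

$$q\ell^2\,2^{10-\ell/(2r)}\le2^{-\ell/(4r)}$$

for large $n$. Any $k$ cells include at least $k/9$ whose groups are disjoint. They are therefore all bad with probability at most $2^{-k\ell/(36r)}$.

If $|\mathcal K(v)|>k$, some connected set consists of the cell of $v$ and $k$ other cells that are all bad. There are at most $64^k$ such sets, since each can be traversed by a walk of $2k$ steps. As $\ell\to\infty$, a union bound proves (7).

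Take $k=\lceil72r(b+1)(\log_2n)/\ell\rceil$. With probability at least $1-n^{-b}$, every $v$ has

$$|D(v)|\le25\ell^2k=O(\log n\log\log n).$$

Write $D=D(v)$. Since $\ell\ge R$, a path from $v$ to $\partial D$ visits a pixel $w$ in a cell that is adjacent to $\mathcal K(v)$ but outside it. That cell is not bad, and $B_\ell(w)\subseteq D$. Domination and a union bound over $w$ give

$$Q_D(v\leftrightarrow\partial D)\le|D|\,2^{-\ell/(2r)}\le|D|(\log n)^{-3}.$$

Since $|\partial D|\le\Delta|D|$, this proves (8) for large $n$. ∎

### B.2 Proof of Lemma 5

We use the cutwidth argument of [22], and check that it is uniform in the single-pixel weights.

First, any $m$ pixels can be ordered so that at most $c(m)=O(\sqrt m)$ edges cross each prefix. For large $m$, let $p=\lfloor\sqrt m/2\rfloor>R$, and remove a grid of horizontal and vertical strips of width $R$ and period $p$. Some shift of this grid removes at most $2Rm/p$ pixels. The remaining pieces have at most $m/4$ pixels each, and no edges join different pieces. Order each piece recursively, list the pieces consecutively, and put the removed pixels last. This gives $c(m)\le c(\lfloor m/4\rfloor)+O(\sqrt m)$, as required.

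Now take $m=|D|$. Dynamic programming along this order stores at most $c(m)+1$ labels at a time. This proves the claim about exact computation.

Write $\nu=\mu^\tau_{y,D}$. Changing the neighbors of a pixel changes each of its conditional probabilities by a factor of at most $e^{4K\Delta}$. Join states $x$ and $z$ by changing coordinates in the chosen order. Suppose that the step at coordinate $i$ is $w\to w'$, where $w=(z_{<i},x_{\ge i})$, and put $\bar w=(x_{<i},z_{\ge i})$. Given this step, $\bar w$ determines $(x,z)$. The single-pixel weights cancel, so

$$\nu(x)\nu(z)\le e^{4Kc(m)}\nu(w)\nu(\bar w).$$

Also $\bar w_i=w'_i$. Hence the sum of $\nu(\bar w)$ over the paths using this step is at most $\nu(x_i=w'_i)$, which is at most $e^{4K\Delta}$ times the rate of the step. The canonical path bound [23] states that the relaxation time is at most the maximum path length times the maximum ratio of path weight to stationary flow through a step. It gives

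$$t_{\rm rel}\le me^{4K(c(m)+\Delta)}.$$

Finally, every pixel has been updated by time $t_1$, except with probability at most $me^{-t_1}$. Condition on such an outcome of the clocks. By considering the last update of each pixel, the probability of a state $z$ at time $t_1$ is at most

$$\prod_{v\in D}\max_\sigma\nu(z_v\mid\sigma)\le e^{4K\Delta m}\nu(z),$$

where $\sigma$ ranges over the labels of the other pixels. The distance from $\nu$ at time $t_1+t_2$ is therefore at most

$$me^{-t_1}+\exp\big(2K\Delta m-t_2/t_{\rm rel}\big).$$

Take $t_1=\log(2m/\eta)$ and $t_2=t_{\rm rel}(2K\Delta m+\log(2/\eta))$. ∎

## Appendix C. Proof of Theorem 3

Fix $y$ satisfying (8). Resampling a block is the limit of repeated single-pixel sweeps within it. Block updates therefore preserve stochastic order and satisfy the censoring inequality.

Let $h_j$ be the largest difference in the mean of a pixel after $j$ rounds, between the runs from the largest and smallest states. Couple the two laws after round $j$ monotonically. To bound the difference at $v$ after round $j+1$, delete every update in that round except the one of $D(v)$. The argument for (9), now with $\eta=0$, gives $h_{j+1}\le h_j/2$.

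The posterior lies stochastically between the two laws. Hence the output after $j$ rounds is within total variation distance $nh_j\le nq2^{-j}$ of $\mu_y$. This is at most $\varepsilon$ for the chosen number of rounds.

It remains to bound the cost. By Lemma 5, computing all the values $d(w)$ takes $ne^{O(\ell)}$ operations. Constructing and resampling $D(v)$ takes $e^{O(\sqrt{|D(v)|})}$ operations, and $|D(v)|\le25\ell^2|\mathcal K(v)|$. By (7), the expected cost of one round is at most

$$n\sum_{k\ge0}e^{C\ell\sqrt{k+1}}\,2^{-k\ell/(72r)}=ne^{O(\ell)}.$$

The equality holds because $C\sqrt{k+1}-k(\log2)/(144r)$ is bounded above in $k$, and the remaining factors form a geometric series. Since $\ell=O(\log\log n)$ and there are $O(\log(n/\varepsilon))$ rounds, Theorem 3 follows. ∎
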